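\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\View}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for Anonymous Communications\\ with Colluding Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ transmitters sends a message to a different one of $K$ receivers through an untrusted relay. The users hold arbitrary correlated randomness, which may depend on the pairing. The transmitters may interact with the relay for any number of rounds on a fixed schedule, and the receivers only listen. The relay colludes passively with all but $h \geq 2$ of the pairs and must not learn how the honest users are paired. We allow a small constant $\epsilon > 0$ both for the error probability of each message and for the statistical distance caused by exchanging two honest receivers. We show that the capacity, in message bits per bit of total communication, is $\Theta(\max\{1/\sqrt{K}, h/K\})$. In particular, for $h = 2$, a total of $\Theta(K^{3/2})$ message lengths is necessary and sufficient. The converse covers all codes, linear or not. It carries over to a single receiver who must learn all $K$ messages but not who sent which (a secure shuffle), and shows that the capacity of this problem is $\Theta(h/K)$ for $h \geq \sqrt{K}$. For $h < \sqrt{K}$ we settle the single receiver problem only for zero error linear schemes. Their capacity is again $\Theta(h/K)$, and it is exactly $1/K$ for $h = 2$ under perfect anonymity.
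\end{abstract}

\section{Introduction}
How much communication does it take to hide who is talking to whom from an adversary of unlimited computing power? Sun \cite{Sun} posed this as a capacity problem and solved its basic case. If one of $K$ transmitters has a message for a common receiver, then the capacity is $1/K$, and it is achieved by a dining cryptographers network (DC-net) \cite{Chaum_DC}. The loss has a simple cause: the $K-1$ idle transmitters must send as much as the busy one.

In a fully loaded network nobody is idle, and this argument gives nothing. What remains to be hidden is the association between transmitters and receivers, which is part of the general goal set out in \cite{Sun}. One might hope that the users now cover for each other at constant cost. On the other hand, when nearly all users may collude, both classical solutions spend on the order of $K^2$ message lengths to deliver $K$ messages. A DC-net makes every user write in every slot, and a mix cascade \cite{Chaum_Mix} passes every message through every user.

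We show that the answer lies between the two. Consider $K$ transmitters and $K$ listening receivers, connected through an untrusted relay, and allow a small constant error and leakage. If only two pairs are known to be honest, then $\Theta(K^{3/2})$ message lengths are necessary and sufficient. If $h$ pairs are honest, the cost is $\Theta(\min\{K^{3/2}, K^2/h\})$.

To see where the square root comes from, place the transmitters in about $\sqrt{K}$ rows and the receivers in about $\sqrt{K}$ columns, at random. Each pair falls in the cell given by its row and its column. A typical cell holds $O(1)$ pairs, so a few slots per cell suffice. If Transmitter $i$ owns slot $t_i$, then for every slot $t$ in its row it sends
\begin{equation*}
Z_{i,t} + 1(t = t_i) W_i,
\end{equation*}
where $W_i$ is its message and the $Z_{i,t}$ are independent masks. The relay adds the signals slot by slot and gives each receiver its column. The receiver of $W_i$ holds the sum of the masks for slot $t_i$ and for no other slot. Every row meets every column, and an empty slot looks like an occupied one. So a transmitter is hidden among all the honest transmitters, and not only among those in its row. For $K = 10^6$, with error and leakage $2^{-40}$, each link carries $15{,}480$ message lengths in place of $10^6$.

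The main work is the converse, which must allow non-linear codes, any amount of correlated randomness and any number of rounds. It plays two facts against each other. Suppose that each link carries $D$ message lengths, and fix one transmitter. First, a random group of far fewer than $K/D$ other users learns almost nothing about its message, even with all the keys. So the signal of its true receiver depends on its own signal in a way that such a group does not account for, and the relay can detect this dependence without the honest keys. Second, the transmitter's signal is short, so at most about $D$ candidate receivers can show such a dependence. The pairing is therefore exposed unless $D$ is at least of order $K/D$.

The same converse applies to the network of \cite{Sun}, with a single receiver, when all $K$ transmitters are active. There it allows arbitrary interaction among all parties, and it is tight for $h \geq \sqrt{K}$. A separate argument is tight for zero error linear schemes for every $h \geq 2$.

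Earlier lower bounds for anonymous communications are surveyed in \cite{Kuhn}. The counting bounds of \cite{Hevia, Gelernter}, like that of \cite{Sun}, rely on hiding how much each user sends. The anonymity trilemma \cite{Das1, Das2} trades bandwidth against latency in packet based models, and the superlogarithmic bound of \cite{Ando} concerns onion routing under active attacks. The closest converse that allows arbitrary coding and correlated randomness is due to Damg{\aa}rd, Larsen and Nielsen \cite{DLN}. They show that secure computation can require an overhead linear in the number of parties, for functions constructed for that purpose. Our Lemma \ref{lemma:hidden} shares with their proof the observation that a short transcript leaves the inputs of the other parties undetermined. To our knowledge, no superlinear bound was known for routing or shuffling one message per user with arbitrary codes and correlated randomness.

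On the constructive side, recent multiparty shuffles \cite{Clarion, SLIDE} have an online cost proportional to the number of parties times the size of the data, which is quadratic in our setting. Shi and Wu \cite{Shi_Wu} introduced anonymous routing through one untrusted router with keys that depend on the pairing. Their scheme rests on computational assumptions, so our converse does not apply to it. DC-nets within groups appear in \cite{vonAhn}, where a sender is hidden only within its group, and XRD \cite{XRD} uses a square-root design in which any two users share a mix chain. Our second scheme, of rate $\Theta(h/K)$, is a routine use of packed secret sharing \cite{Franklin_Yung, GPS}. We include it to show that the converse is tight.

{\it Notation: We write $[1:K]$ for $\{1, \cdots, K\}$ and $X_Q$ for $(X_i)_{i \in Q}$. Logarithms are to base 2. We write $X \approx_\epsilon Y$ if the distributions of $X$ and $Y$ are within total variation distance $\epsilon$.}

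\section{Problem Statement}\label{sec:model}
There are $K$ transmitters, $K$ receivers and one relay. Each user has its own noiseless link to the relay. The messages $W_1, \cdots, W_K$ are independent and uniform on $\{0,1\}^L$. A permutation $\pi$ of $[1:K]$, the \emph{pairing}, specifies that $W_i$ goes from Transmitter $i$ to Receiver $\pi(i)$.

The relay holds a key $Z_0$, Transmitter $i$ holds a key $Z_i$, and Receiver $b$ holds a key $Z'_b$. The collection $Z$ of all keys is independent of the messages. It has an arbitrary finitely supported distribution, which may depend on $\pi$, and it includes all private randomness. The encoding and decoding functions do not depend on $\pi$.

Communication follows a fixed schedule with any number of steps. In each step, either a transmitter sends a bit to the relay, or the relay sends a bit to a transmitter or to a receiver. Each bit is a function of its sender's key, its message (if it has one) and the bits that it has received. The receivers do not send.\footnote{Anything that the receivers would say before the messages are used, such as a retrieval query, can be included in the keys at no cost. A private link between two transmitters can be emulated through the relay with a one-time pad, at twice the cost.}

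Let $X_i$ denote all the bits on the link of Transmitter $i$, in both directions. There are $N_i$ of them, of which $F_i$ are \emph{feedback} bits sent by the relay. Let $Y_b$ denote the $M_b$ bits sent to Receiver $b$. We write $N, F, M$ for the averages of $N_i, F_i, M_b$ over the $K$ indices. Receiver $b$ has a decoder $g_b$, and for all $\pi$ and $i$ we require
\begin{equation}
\mbox{[Correctness]} \qquad \Pr\big( g_{\pi(i)}(Y_{\pi(i)}, Z'_{\pi(i)}) \neq W_i \big) \leq \epsilon. \label{dec}
\end{equation}

For $Q \subseteq [1:K]$, suppose that the transmitters in $Q$ and their receivers are honest. All other users follow the scheme but pool their knowledge with the relay. The view of this coalition is
\begin{equation}
\View_Q^{[\pi]} = \Big( Z_0,\ X_{[1:K]},\ Y_{[1:K]},\ (W_i, Z_i, Z'_{\pi(i)})_{i \notin Q} \Big).
\end{equation}
Fix $h \in [2:K]$. For every $Q$ with $|Q| \geq h$, every $\pi$, and every $\pi'$ obtained from $\pi$ by exchanging the receivers of two transmitters in $Q$, we require
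\begin{equation}
\mbox{[Anonymity]} \qquad \View_Q^{[\pi]} \approx_\epsilon \View_Q^{[\pi']}. \label{anon}
\end{equation}
The \emph{rate} is the number of message bits per bit of total communication,
\begin{equation}
R = \frac{KL}{\sum_i N_i + \sum_b M_b} = \frac{L}{N+M}.
\end{equation}
The capacity $C$ is the supremum of the numbers $R$ such that schemes of rate at least $R$ exist for arbitrarily large $L$.

In the \emph{single receiver problem} there is no pairing, and the relay is itself the only receiver. For every value of the messages, with probability at least $1 - \epsilon$, it must output a rearrangement of $(W_1, \cdots, W_K)$. The view of the coalition is $(Z_0, X_{[1:K]}, (W_i, Z_i)_{i \notin Q})$. For every $Q$ with $|Q| \geq h$ and every value of the messages, exchanging the messages of two transmitters in $Q$ must change the distribution of this view by at most $\epsilon$. The rate is $L/N$, and the capacity is denoted by $C_1$.

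A single receiver scheme is \emph{zero error linear} if its messages lie in $\mathbb{F}^L$ for a finite field $\mathbb{F}$ with $|\mathbb{F}|^L \geq K$, its links carry symbols of $\mathbb{F}$, and the following holds for every value $z$ of the keys. Every symbol sent, and the output, is an affine function of the message and received symbols of the party that computes it. Further, there is a permutation $\sigma_z$ such that $W_i$ always appears in position $\sigma_z(i)$ of the output. The coefficients may depend arbitrarily on that party's key, so they may be secret. For such schemes $L, N_i, F_i$ count symbols.

\section{Capacity of Anonymous Communications with $K$ Messages}
Throughout, $2 \leq h \leq K$ and
\begin{equation}
\mu = \max\big\{ h, \lceil \sqrt{K} \rceil \big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $0 < \epsilon \leq 1/8$ and $\lambda = \lceil \log (4/\epsilon) \rceil$. The capacity of anonymous communications between $K$ transmitters and $K$ listening receivers satisfies
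\begin{equation}
\max\left\{ \frac{1}{8\sqrt{\lambda K}},\ \frac{h}{6K} \right\} \ \leq\ C\ \leq\ \frac{18 \mu}{K}.
\end{equation}
Hence $C = \Theta(\max\{1/\sqrt{K}, h/K\})$ for fixed $\epsilon$. The upper bound holds for the rate of every scheme with $L \geq 30$. The rate $1/(8\sqrt{\lambda K})$ is achieved without feedback, and if $h \leq K/2$, then every scheme without feedback and with $L \geq 30$ has rate at most $12/\sqrt{K}$.
\end{theorem}

Thus up to $\sqrt{K}$ honest pairs are worth no more than two, in order of magnitude. Beyond that point more honest pairs do help, but only through feedback as long as $h \leq K/2$.

\begin{theorem}\label{thm:single}
Let $0 \leq \epsilon \leq 1/8$. The capacity of the single receiver problem satisfies
\begin{equation}
\frac{h}{5K}\ \leq\ C_1\ \leq\ \frac{36 \mu}{K}.
\end{equation}
Hence $C_1 = \Theta(h/K)$ for $h \geq \sqrt{K}$. Every scheme with $L \geq 2\lceil \log K \rceil + 30$ has rate at most $72\mu/K$, so for $h \leq \sqrt{K}$ it communicates $\Omega(K^{3/2} L)$ bits.
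\end{theorem}

\begin{theorem}\label{thm:linear}
Let $0 \leq \epsilon \leq 1/8$. Every zero error linear scheme for the single receiver problem has rate
\begin{equation}
R \leq \frac{h-1}{(1-\epsilon) K}.
\end{equation}
The capacity of such schemes is $\Theta(h/K)$ for all $h \geq 2$, and it equals $1/K$ when $h = 2$ and $\epsilon = 0$.
\end{theorem}

Section \ref{sec:ach} gives the schemes. Section \ref{sec:con} proves the converse of Theorem \ref{thm:main}, and Section \ref{sec:single} derives from it the converse of Theorem \ref{thm:single}. Section \ref{sec:linear} treats linear schemes.

\section{Proof of Theorems \ref{thm:main}, \ref{thm:single} and \ref{thm:linear}: Achievability}\label{sec:ach}
\subsection{Rate $1/(8\sqrt{\lambda K})$ without feedback}\label{sec:grid}
Suppose first that $\lambda \leq K$, and set $a = \lceil \sqrt{2eK/\lambda} \rceil$. The keys are generated as follows. Each Transmitter $i$ gets a row $u(i)$ and each Receiver $b$ gets a column $v(b)$. These are independent and uniform on $[1:a]$, and are known to everyone. Pair $i$ lies in the cell $(u(i), v(\pi(i)))$, so the cells of the $K$ pairs are independent and uniform.

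Each cell has $\lambda + 1$ slots. If a cell holds at most $\lambda + 1$ pairs, they get distinct slots of that cell, uniformly at random. Otherwise none of them gets a slot. Let $t_i$ be the slot of pair $i$, with $t_i = \bot$ if it has none. Transmitter $i$ holds $t_i$ and an independent uniform mask $Z_{i,t} \in \mathbb{F}_2^L$ for each slot $t$ in its row. Receiver $\pi(i)$ holds $t_i$ and, if $t_i \neq \bot$, the sum of $Z_{i', t_i}$ over all $i'$ in row $u(i)$.

Transmitter $i$ sends
\begin{equation}
X_{i,t} = Z_{i,t} + 1(t = t_i) W_i \qquad \mbox{for every slot $t$ in row $u(i)$.} \label{eq:grid}
\end{equation}
For each slot $t$, the relay adds the signals $X_{i,t}$ of that row and sends the sum to every receiver of that column. A pair that has a slot decodes by subtracting its sum of masks.

A given cell holds at least $\lambda$ of the pairs in a given set with probability at most
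\begin{equation}
\binom{K}{\lambda} a^{-2\lambda} \leq \left( \frac{eK}{\lambda a^2} \right)^{\lambda} \leq 2^{-\lambda} \leq \epsilon/4. \label{eq:load}
\end{equation}
Applying this to the cell of pair $i$ and the other $K-1$ pairs proves correctness.

For anonymity, let $\pi'$ exchange the receivers of $i, j \in Q$. By (\ref{eq:grid}), $X_{[1:K]}$ is uniform and independent of the rows, columns, slots and messages. The masks of a colluding transmitter are determined by its signal, slot and message. The mask sum of a colluding receiver is determined by $X_{[1:K]}$, the rows, and the slot and message of its transmitter, who also colludes. So the view is a function of
\begin{equation}
\big( X_{[1:K]},\ u,\ v,\ (t_{i'}, W_{i'})_{i' \notin Q} \big),
\end{equation}
and it is the same function for $\pi$ and $\pi'$.

Consider the at most four cells with row $u(i)$ or $u(j)$ and column $v(\pi(i))$ or $v(\pi(j))$. Suppose that $u, v$ are such that each of them holds fewer than $\lambda$ of the other $K-2$ pairs. Then none of these cells overflows under either pairing, and every other cell holds the same pairs under both. So, given $u, v$, the slots of the other $K-2$ pairs have the same distribution under $\pi$ and $\pi'$. By (\ref{eq:load}) the supposition fails with probability at most $\epsilon$, which proves (\ref{anon}).

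Finally, $N = M = a(\lambda+1)L$. Since $5 \leq \lambda \leq K$,
\begin{equation}
\frac{1}{R} = 2a(\lambda + 1) \leq 2 \big( \sqrt{2e} + 1 \big) \sqrt{K/\lambda} \cdot \frac{6\lambda}{5} \leq 8 \sqrt{\lambda K}.
\end{equation}
If $\lambda > K$, we use a single cell with $K$ slots. It never overflows, and $1/R = 2K \leq 8\sqrt{\lambda K}$.

{\it Remark (All pairs at once): Take $\epsilon = \delta/K$. Then all messages are delivered with probability at least $1 - \delta$, and any two pairings that agree outside $Q$ give views within distance $\delta$. The rate is $\Omega(1/\sqrt{K \log(K/\delta)})$.}

{\it Remark (Keys that do not depend on the pairing): Suppose that $\pi(i)$ is instead a private input of Transmitter $i$. One can prepare independent keys for all $K!$ pairings and file them in a uniformly random order. The position of the true pairing is then computed and announced by the perfectly secure one-time truth table protocol of \cite{IKMOP}, at a cost that does not depend on $L$. Exchanging the positions of $\pi$ and $\pi'$ shows that (\ref{anon}) holds with $2\epsilon$.}

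\subsection{Rates $h/(5K)$ and $h/(6K)$ with feedback}\label{sec:packed}
We start with the single receiver problem. Let $T = K - h$ and $d = \lceil h/2 \rceil$. Take a field $\mathbb{F}$ of characteristic 2 with distinct nonzero elements $\alpha_1, \cdots, \alpha_K$. Write the messages as the rows of a matrix ${\bf W}$ over $\mathbb{F}$ whose number of columns is a multiple of $d$. For a matrix of this shape, cut into $d$ equal blocks of columns ${\bf W}^{(0)}, \cdots, {\bf W}^{(d-1)}$, we write ${\bf W}(x) = \sum_{r<d} {\bf W}^{(r)} x^r$.

Let ${\bf P}$ be a uniform $K \times K$ permutation matrix and let ${\bf R}$ be a uniform matrix of the same shape as ${\bf W}$. Define
\begin{equation}
{\bf A}(x) = {\bf P} + x^d \sum_{r < T} {\bf A}_r x^r, \qquad {\bf B}(x) = -{\bf P}{\bf R}(x) + x^d \sum_{r < K-d} {\bf B}_r x^r,
\end{equation}
where the ${\bf A}_r$ and ${\bf B}_r$ are independent uniform matrices. Transmitter $i$ holds row $i$ of ${\bf R}$, together with ${\bf A}(\alpha_i)$ and ${\bf B}(\alpha_i)$.

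Transmitter $i$ first sends row $i$ of ${\bf U} = {\bf W} + {\bf R}$. The relay returns ${\bf U}(\alpha_i)$. The transmitter then sends ${\bf D}(\alpha_i)$, where ${\bf D}(x) = {\bf A}(x){\bf U}(x) + {\bf B}(x)$. Since $T + 2d - 2 \leq K-1$, the polynomial ${\bf D}$ has degree less than $K$, and the relay interpolates it. Its $d$ lowest coefficients form ${\bf P}{\bf W}$, which is the output.

Given ${\bf P}$ and ${\bf W}$, the following are independent and uniform: the matrix ${\bf U}$, the at most $T$ values ${\bf A}(\alpha_i)$ with $i \notin Q$, and the $K-d$ highest coefficients of ${\bf D}$. Together with ${\bf P}{\bf W}$ and the colluders' messages, they determine the whole view, because row $i$ of ${\bf R}$ and ${\bf B}(\alpha_i)$ can be solved for when $i \notin Q$. The distribution of ${\bf P}{\bf W}$ does not change when two rows of ${\bf W}$ are exchanged. So the scheme is perfectly anonymous. It is zero error linear, and
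\begin{equation}
N/L = 1 + 2K/d \leq 5K/h.
\end{equation}

With $K$ receivers, take ${\bf P}$ to be the matrix of $\pi$, and let each transmitter first encrypt its message with a one-time pad shared with its receiver. The relay sends row $b$ of its output to Receiver $b$. The rows of the honest receivers are independent and uniform under every pairing, so (\ref{dec}) and (\ref{anon}) hold with $\epsilon = 0$. Here $(N+M)/L \leq 6K/h$.

The rate $1/K$ in Theorem \ref{thm:linear} is achieved by $K$ parallel copies of the scheme of \cite{Sun}. The copies are assigned to the transmitters by a uniform permutation, and each transmitter is told only its own.

\section{Proof of Theorem \ref{thm:main}: Converse}\label{sec:con}
The converse follows from a tradeoff among the three kinds of traffic.
\begin{lemma}\label{lemma:trade}
Let $0 \leq \epsilon \leq 1/8$ and $L \geq 30$. For all integers $m, q$ with $h \leq q \leq K$ and $1 \leq m \leq q$, every scheme satisfies
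\begin{equation}
\frac{N}{m} + \Lambda \geq \frac{L}{6}, \qquad \mbox{where} \quad \Lambda = \frac{(q-1)F + (m-1)M}{K-q+1}. \label{eq:trade}
\end{equation}
\end{lemma}

We first deduce the theorem. If $\mu \leq K/2$, take $m = q = \mu$. Then $1/m \leq \mu/K$ and $\Lambda \leq 2\mu(N+M)/K$, so $3\mu(N+M)/K \geq L/6$. That is, $R \leq 18\mu/K$. If $\mu > K/2$, it suffices to show $R \leq 1$. Given the keys, Receiver $b$ has at most $2^{M_b}$ possible outputs. So $1 - \epsilon \leq 2^{M_b - L}$, which forces the integer $M_b$ to be at least $L$.

If $F = 0$ and $h \leq K/2$, then $K \geq 4$, and we may take $q = \lceil K/2 \rceil$ and $m = \lceil \sqrt{K} \rceil$. This gives $2(N+M)/\sqrt{K} \geq L/6$, so $R \leq 12/\sqrt{K}$.

\subsection{A random experiment}
Choose independently and uniformly a pairing $\pi$, a sequence $b_1, \cdots, b_q$ of distinct receivers, and an index $k \in [1:m]$. Set
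\begin{equation}
Q = \pi^{-1}(\{b_1, \cdots, b_q\}), \qquad j = \pi^{-1}(b_k), \qquad O = Q \setminus \{j\}.
\end{equation}
Then run the scheme with pairing $\pi$. All probabilities and entropies in the rest of this section refer to this experiment. The coalition is told
\begin{equation}
\Gamma = \big( j,\ Q,\ b_1, \cdots, b_q,\ (\pi(i))_{i \notin Q} \big),
\end{equation}
and its task is to find which of $b_1, \cdots, b_m$ is the receiver of $j$. Let $Z_c = (Z_0, (Z_i, Z'_{\pi(i)})_{i \notin Q})$ denote its keys. Define
\begin{align}
S_l &= (\Gamma, Z_c, X_O, Y_{b_1}, \cdots, Y_{b_{l-1}}), \qquad l \in [1:m], \\
A &= (\pi, b_1, \cdots, b_q, k, Z, W_O), \\
B &= (X_O, Y_{b_1}, \cdots, Y_{b_{k-1}}).
\end{align}
The coalition knows every $S_l$. It does not know $A$, which contains all the keys. Note that $(A,B)$ determines $k$ and $S_k$, and that $W_j$ is uniform and independent of $A$. Since $j$ is uniform on $[1:K]$, the chain rule gives
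\begin{equation}
\sum_{l=1}^m I(X_j; Y_{b_l} | S_l) = I(X_j; Y_{b_1}, \cdots, Y_{b_m} | S_1) \leq H(X_j | j) \leq N. \label{eq:chain}
\end{equation}

We need three more facts. The first says that the coalition cannot find $k$.
\begin{lemma}\label{lemma:anon}
For every $l \in [1:m]$, the distribution of $(\Gamma, \View_Q^{[\pi]})$ given $k = l$ is within distance $\epsilon$ of its unconditional distribution.
\end{lemma}
{\it Proof:} For each value of $\Gamma$ and each $l$, exactly $(q-1)!$ pairings are consistent with $\Gamma$ and satisfy $\pi(j) = b_l$. So $k$ is independent of $\Gamma$, and given $\Gamma$ and $k = l$ the pairing is uniform among these. For $l' \neq l$, exchanging the receivers $b_l$ and $b_{l'}$ maps the pairings for $l$ bijectively to those for $l'$. It is a single exchange within $Q$, and $|Q| \geq h$. By (\ref{anon}), the distributions given $k = l$ and given $k = l'$ are within distance $\epsilon$. Averaging over $l'$ proves the lemma. \hfill\QED

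\medskip
The second says that $B$ reveals little about $W_j$, even with all the keys. The messages of the colluders are deliberately left out of $A$, so that they act as noise.
\begin{lemma}\label{lemma:hidden}
$I(W_j; B | A) \leq \Lambda$.
\end{lemma}
{\it Proof:} Let $A'$ be $A$ with $b_k$ removed. It determines $O$ and the links that make up $B$, and $A$ is equivalent to $(A', j)$. Given $A'$, the index $j$ is uniform on the $K-q+1$ transmitters outside $O$, and it is independent of the messages and of $B$. The messages of these transmitters are independent given $A'$. So for each value $\alpha'$ of $A'$,
\begin{equation}
I(W_j; B | A' = \alpha', j) = \frac{1}{K-q+1} \sum_{i \notin O} I(W_i; B | A' = \alpha') \leq \frac{H(B | A' = \alpha')}{K-q+1}.
\end{equation}
Given $A'$, the bits sent by a transmitter in $O$ are determined by its feedback. Hence
\begin{equation}
H(B | A' = \alpha') \leq \sum_{i \in O} F_i + \sum_{l < k} M_{b_l}.
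\end{equation}
The set $O$ is a uniform set of $q-1$ transmitters and each $b_l$ is uniform. So the right side has mean at most $(q-1)F + (m-1)M$. \hfill\QED

\medskip
The third says that the honest secrets reach the receivers only through the signals $X_Q$. It is the rectangle property of two-party protocols \cite{Kushilevitz_Nisan}, and it relies on the receivers being silent.
\begin{lemma}\label{lemma:markov}
For every $l \in [1:m]$, $Y_{b_l}$ is independent of $(A, W_j)$ given $(X_j, S_l)$.
\end{lemma}
{\it Proof:} Condition on $(\Gamma, Z_c)$. Then $(A, W_j)$ is independent of the colluders' messages $W_c = (W_i)_{i \notin Q}$. For any value $x$, induction over the schedule shows that $X_Q = x$ if and only if both of the following hold.
\begin{itemize}
\item Each transmitter in $Q$, when given the feedback listed in $x$, sends the bits listed in $x$.
\item The relay and the colluding transmitters, when given the honest bits listed in $x$, produce the feedback listed in $x$.
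\end{itemize}
The first event depends only on $(A, W_j)$, and the second only on $W_c$. So the two remain independent when we also condition on $X_Q$. Given $(\Gamma, Z_c, X_Q)$, every $Y_b$ is a function of $W_c$. Therefore $(Y_{b_1}, \cdots, Y_{b_l})$ is independent of $(A, W_j)$ given $(\Gamma, Z_c, X_Q)$. Conditioning further on $Y_{b_1}, \cdots, Y_{b_{l-1}}$ proves the lemma. \hfill\QED

\subsection{Proof of Lemma \ref{lemma:trade} when $\epsilon = 0$}
In this case the facts combine in a few lines.
\begin{align}
L &= I(W_j; B | A) + I(W_j; Y_{b_k} | A, B) && \mbox{by (\ref{dec})} \\
&\leq \Lambda + I(X_j; Y_{b_k} | S_k, k) && \mbox{by Lemmas \ref{lemma:hidden} and \ref{lemma:markov}} \\
&= \Lambda + \frac{1}{m} \sum_{l=1}^m I(X_j; Y_{b_l} | S_l) && \mbox{by Lemma \ref{lemma:anon}} \label{eq:sym} \\
&\leq \Lambda + \frac{N}{m} && \mbox{by (\ref{eq:chain}).}
\end{align}
For constant $\epsilon > 0$, continuity of entropy would lose about $\epsilon N$ in (\ref{eq:sym}), which is far more than $L$. We therefore replace the mutual informations by threshold tests, in the manner of \cite{Verdu_Han}.

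\subsection{Proof of Lemma \ref{lemma:trade} for all $\epsilon \leq 1/8$}
For any random variables $X, Y, S$, consider the information density $\imath = \log \big( p(Y|X,S)/p(Y|S) \big)$. Its mean is $I(X;Y|S)$. Its negative part has mean at most 1, because $r \log(1/r) \leq 1$ for $0 < r \leq 1$. So Markov's inequality gives
\begin{equation}
\Pr(\imath > t) \leq \frac{I(X;Y|S) + 1}{t}, \qquad t > 0. \label{eq:markov}
\end{equation}

Let $p_l(y|x,s)$ and $p_l(y|s)$ be the conditional distributions of $Y_{b_l}$ given $(X_j, S_l)$ and given $S_l$. The coalition accuses Receiver $b_l$ on the event
\begin{equation}
E_l = \big\{ p_l(Y_{b_l} | X_j, S_l) > 2^{L/3}\, p_l(Y_{b_l} | S_l) \big\},
\end{equation}
which is determined by $(\Gamma, \View_Q^{[\pi]})$. Let $E$ be the event that the true receiver $b_k$ is accused. By Lemma \ref{lemma:anon}, (\ref{eq:markov}) and (\ref{eq:chain}),
\begin{equation}
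\Pr(E) = \frac{1}{m} \sum_{l=1}^m \Pr(E_l | k = l) \leq \epsilon + \frac{1}{m} \sum_{l=1}^m \Pr(E_l) \leq \epsilon + \frac{3}{L} \left( \frac{N}{m} + 1 \right). \label{eq:accuse}
\end{equation}

Next, let $G$ be the event that $p(W_j | A, B) > 2^{-2L/3}$. Since $p(W_j | A) = 2^{-L}$, Lemma \ref{lemma:hidden} and (\ref{eq:markov}) give
\begin{equation}
\Pr(G) \leq \frac{3}{L} (\Lambda + 1). \label{eq:guess}
\end{equation}

We now show that if neither $E$ nor $G$ occurs, then decoding almost always fails. A value $(\alpha, \beta)$ of $(A,B)$ determines $k$, the value $s$ of $S_k$, and the decoding rule $g_\alpha(y) = g_{b_k}(y, Z'_{b_k})$. By Lemma \ref{lemma:markov}, the joint distribution of $(A, B, W_j, X_j, Y_{b_k})$ is
\begin{equation}
p(\alpha, \beta)\, p(w | \alpha, \beta)\, p(x | \alpha, \beta, w)\, p_k(y | x, s).
\end{equation}
Outside $E$, the last factor is at most $2^{L/3} p_k(y|s)$. Outside $G$, the second factor is at most $2^{-2L/3}$. Correct decoding forces $w = g_\alpha(y)$. Summing over $x$ and then over $y, \alpha, \beta$, we obtain
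\begin{equation}
\Pr\big( \mbox{$W_j$ is decoded correctly, not $E$, not $G$} \big) \leq \sum_{\alpha, \beta, y} p(\alpha, \beta)\, 2^{-2L/3}\, 2^{L/3} p_k(y|s) = 2^{-L/3}. \label{eq:fail}
\end{equation}

By (\ref{dec}), $W_j$ is decoded correctly with probability at least $1 - \epsilon$. Adding (\ref{eq:accuse}), (\ref{eq:guess}) and (\ref{eq:fail}) gives
\begin{equation}
\frac{3}{L} \left( \frac{N}{m} + \Lambda \right) \geq 1 - 2\epsilon - \frac{6}{L} - 2^{-L/3} \geq \frac{1}{2},
\end{equation}
where the last step uses $\epsilon \leq 1/8$ and $L \geq 30$. This proves Lemma \ref{lemma:trade}, and with it Theorem \ref{thm:main}. \hfill\QED

\medskip
{\it Remark (Servers): Suppose that the network also has servers, which interact with the relay but have no messages. Suppose that anonymity is required whenever a set $J$ of servers is honest along with $Q$. The proof is unchanged if we count the other servers as part of the relay and add the signals of $J$ to $X_O$. The number of bits received by $J$ is then added to the numerator of $\Lambda$. So if $h \leq \sqrt{K}$ and the user links carry $o(\sqrt{K} L)$ bits on average, then $J$ must receive $\Omega(KL)$ bits. If any one honest server is to suffice, this holds for every server, however many there are.}

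\section{Proof of Theorem \ref{thm:single}: Converse}\label{sec:single}
Take a single receiver scheme with message length $L$, and suppose that $L_0 = L - \lceil \log K \rceil \geq 30$. We build from it a scheme for $K$ receivers with message length $L_0$. Add $\pi(i)$ to the key of Transmitter $i$, and run the given scheme on the inputs $(\pi(i), W_i)$. If the output has exactly one entry with address $b$, the relay sends its payload to Receiver $b$. Otherwise it sends zeros. Then (\ref{dec}) holds and $M = L_0$.

Let $\pi'$ exchange the receivers of $i, j \in Q$. In the run with $\pi'$, exchange $W_i$ and $W_j$ as well. This changes neither the distribution of the messages nor the colluders' messages. The inputs are now those of the run with $\pi$, with entries $i$ and $j$ exchanged. The view in the new scheme is a function of the view in the given one, so (\ref{anon}) holds. By Section \ref{sec:con},
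\begin{equation}
\frac{L_0}{N + L_0} \leq \frac{18\mu}{K}.
\end{equation}

In the given scheme, once the keys and the other messages are fixed, the message of Transmitter $i$ can be estimated from $X_i$. The estimate is right whenever the output is. So $1 - \epsilon \leq 2^{N_i - L}$, and $N \geq L \geq L_0$. It follows that
\begin{equation}
\frac{L}{N} \leq \frac{L}{L_0} \cdot \frac{2 L_0}{N + L_0} \leq \frac{L}{L_0} \cdot \frac{36\mu}{K}.
\end{equation}
The factor $L/L_0$ tends to 1 as $L$ grows, and it is at most 2 when $L \geq 2\lceil \log K \rceil + 30$. \hfill\QED

\section{Proof of Theorem \ref{thm:linear}: Converse for Linear Schemes}\label{sec:linear}
We show that if the feedback is short, then a transmitter is able to overwrite the messages of many others. This requires it to send a long signal.

Fix a value $z$ of the keys and delete the constant terms of all the affine maps. We call the result \emph{system $z$}. Its runs are the differences of runs of the original scheme. So if everyone follows it, message $w_i$ appears in position $\sigma_z(i)$ of the output. In system $z$, a transmitter whose message and feedback are zero sends only zeros. For $b \in [1:K]$, let $\mathcal{E}_b \subseteq (\mathbb{F}^L)^K$ be the space of outputs that vanish outside position $b$.

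Consider the runs of system $z$ in which Transmitter $j$ sends an arbitrary string, while everyone else follows the system and all other messages are zero. Let $\mathcal{G}_j(z)$ be the set of their outputs. It is a linear image of $\mathbb{F}^{N_j - F_j}$, and it contains $\mathcal{E}_{\sigma_z(j)}$. So the numbers $\gamma_{j,i}(z) = \dim \big( \mathcal{G}_j(z) \cap \mathcal{E}_{\sigma_z(i)} \big)$ satisfy
\begin{equation}
\sum_{i \neq j} \gamma_{j,i}(z) \leq N_j - F_j - L. \label{eq:gamma}
\end{equation}

For a set $O$ of $h-1$ transmitters, let $\mathcal{K}_O(z)$ be the space of message vectors $w$ with $w_O = 0$ for which all feedback to $O$ is zero when everyone follows system $z$. For $j \notin O$, let $\kappa_{O,j}(z)$ be the dimension of $\{ w_j : w \in \mathcal{K}_O(z) \}$. Then
\begin{equation}
\sum_{j \notin O} \kappa_{O,j}(z) \geq \dim \mathcal{K}_O(z) \geq (K-h+1) L - \sum_{i \in O} F_i. \label{eq:kappa}
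\end{equation}

Fix $O$, $j \notin O$ and $i \in O$. Let $Q = O \cup \{j\}$, and let $\tau$ be the transposition of $i$ and $j$.
\begin{lemma}\label{lemma:swap}
Suppose that $z$ and $\tilde{z}$ give the same keys to the relay and to the transmitters outside $Q$, and that $\sigma_{\tilde{z}} = \sigma_z \circ \tau$. Then $\gamma_{j,i}(\tilde{z}) \geq \kappa_{O,j}(z)$.
\end{lemma}
{\it Proof:} Let $w \in \mathcal{K}_O(z)$, and consider the run of system $z$ on $w$. The transmitters in $O$ have zero messages, receive zeros and send zeros, which is also what system $\tilde{z}$ prescribes. So in this run everyone except possibly $j$ follows system $\tilde{z}$.

Subtract the run in which everyone follows system $\tilde{z}$ on the messages $w$ with $w_j$ replaced by zero. In the difference, everyone except $j$ follows system $\tilde{z}$ with a zero message, so its output lies in $\mathcal{G}_j(\tilde{z})$. Since $\sigma_z$ and $\sigma_{\tilde{z}}$ agree outside $\{i,j\}$ and $w_i = 0$, this output is $w_j$ in position $\sigma_z(j) = \sigma_{\tilde{z}}(i)$ and zero elsewhere. \hfill\QED

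\medskip
Anonymity supplies such pairs $z, \tilde{z}$. Choose $K$ distinct messages $w_1, \cdots, w_K$. The coalition can read from the output the position of each of them. This gives the permutation $\sigma_Z$ on input $w$, and $\sigma_Z \circ \tau$ when $w_i$ and $w_j$ are exchanged. Writing $Z_c$ for the keys of the coalition, we get
\begin{equation}
(Z_c, \sigma_Z) \approx_\epsilon (Z_c, \sigma_Z \circ \tau).
\end{equation}
So two copies $Z, \tilde{Z}$ of the keys can be coupled to satisfy the hypothesis of Lemma \ref{lemma:swap} with probability at least $1 - \epsilon$. As $\kappa_{O,j} \leq L$,
\begin{equation}
\mathbb{E}\, \gamma_{j,i}(Z) \geq \mathbb{E}\, \kappa_{O,j}(Z) - \epsilon L.
\end{equation}
Average over all triples $(O, j, i)$, and apply (\ref{eq:gamma}) and (\ref{eq:kappa}). This gives
\begin{equation}
\frac{N - F - L}{K-1} + \frac{(h-1) F}{K-h+1} \geq (1 - \epsilon) L.
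\end{equation}
By (\ref{eq:gamma}) we have $N - F - L \geq 0$, and $\frac{1}{K-1} \leq \frac{h-1}{K-h+1}$. Therefore
\begin{equation}
\frac{N}{L} \geq 1 + (1 - \epsilon) \frac{K-h+1}{h-1} \geq \frac{(1-\epsilon) K}{h-1}.
\end{equation}
Together with the linear schemes of Section \ref{sec:packed}, this proves Theorem \ref{thm:linear}. \hfill\QED

\section{Conclusion}
Anonymity against large coalitions has a polynomial cost even when every user has a message and correlated randomness is free. With $K$ listening receivers, $h$ honest pairs and a small constant error and leakage, the capacity is $\Theta(\max\{1/\sqrt{K}, h/K\})$. With a single receiver it is $\Theta(h/K)$, for all schemes when $h \geq \sqrt{K}$ and for zero error linear schemes when $h \geq 2$.

Three questions remain open. We do not know whether non-linear single receiver schemes can beat the order $h/K$ when $h$ is far below $\sqrt{K}$. We do not know whether the order $1/\sqrt{K}$ can be reached for such $h$ with $K$ receivers and $\epsilon = 0$. Finally, the converse of Theorem \ref{thm:main} does not cover receivers that keep talking after the messages have entered the network.

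\end{document}
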